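# Root-n canonical correlation analysis for elliptical copulas in dimensions up to a small fraction of the sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

Langworthy, Stephens, Gilmore and Fine showed that, in fixed dimension, canonical correlations and directions estimated from Kendall's tau are asymptotically normal under elliptical copulas. We let the total dimension $d$ grow with the sample size $n$. We assume continuous margins, a latent correlation matrix with eigenvalues bounded away from zero and infinity, a canonical correlation separated by $\delta$ from zero and from the others, and $d+\log n\le cn\delta^2$ for a small constant $c$. No sparsity, low rank or moment condition is imposed. A debiased rank estimator of the correlation then has the classical linear expansion with remainder $O_p\{\sqrt d/(n\delta)\}$. For the first correlation, with $\delta\le1/3$ and $d\to\infty$, no estimator improves this order in the worst case, while the remainder of the original estimator has worst case order $d/(n\delta)$. For fixed $\delta$ the expansion thus extends from $d=o(\sqrt n)$ to $d=o(n)$, and no further. Even when $d$ is a small multiple of $n$, the estimator is asymptotically normal given a pilot sample, which yields asymptotically exact confidence intervals. Such intervals are also obtained for direction loadings with non-degenerate variance. Finally, we give an asymptotically exact test that only $r$ canonical correlations are non-zero, when these are at least $\delta$ and $r$ is at most a fixed fraction of the smaller dimension.

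**Keywords:** Bias reduction; canonical correlation analysis; high-dimensional inference; Kendall's tau; transelliptical distributions

**2020 MSC:** Primary 62H20, Secondary 62G20

## 1. Introduction

Canonical correlation analysis (CCA), which goes back to Hotelling [12], describes the dependence between a $p$-vector $X$ and a $q$-vector $Y$ through pairs of highly correlated linear combinations. Its large sample theory in fixed dimension was given by Anderson [1] for normal data and by Taskinen et al. [24] for affine equivariant scatter estimators. Langworthy et al. [18] defined CCA for transelliptical distributions, which have an elliptical copula and arbitrary continuous margins. Their Theorem 2.2 and its corollary for Kendall's tau give linear expansions and normal limits for distinct non-zero canonical correlations and their directions, with $d=p+q$ fixed. They name high dimensions and better tests for zero correlations as topics for further work.

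Existing theory for growing dimension needs more structure. Bao et al. [2] and Yang [28] derive limit laws when $p$ and $q$ are proportional to $n$, for finitely many non-zero correlations and data that are normal or linear in independent variables. Bykhovskaya and Gorin [5] and Pu et al. [21] study the alignment of sample and population directions in that regime, and Laha et al. [17] construct intervals under sparsity. The closest work is that of Tran and Li [25], who allow any rank and assume normal data, a bounded spectrum and a fixed gap. They obtain intervals for the first correlation when $d=o(n^{2/3})$ and tests for a zero loading when $d=o(n)$. They leave intervals for loadings in growing dimension open. For elliptical copulas, the operator norm bounds for Kendall's matrix in [3, 10, 27] give consistency, but they control the remainder of a linear expansion only when $d=o(\sqrt n)$.

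The obstacle is bias, and there is a general literature on removing it by Taylor expansion around a pilot estimate. Koltchinskii and Li [16] estimate each Taylor term from independent blocks of data and analyze expansions of fixed order. Chang and Kuchibhotla [6] use cross-fitting and an order of about $\log n$. They reach $d\log^2(en)=o(n)$ for precision matrix and regression functionals under fourth moment conditions.

We apply the block construction of [16], with the order and cross-fitting of [6], to Kendall's matrix. Our contribution is its analysis. A variance bound obtained by evaluating Taylor terms at complex Gaussian matrices loses no logarithmic factor. For a bounded spectrum and a fixed gap, it extends the expansion of [18] to all $d=o(n)$ and all elliptical copulas, a range that we show to be necessary. It also leads to asymptotically exact intervals and rank tests when $d$ is a sufficiently small multiple of $n$. Even for normal data this goes beyond the range $d=o(n^{2/3})$ of [25], and it supplies intervals for loadings with non-degenerate variance.

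Section 2 defines the estimator and states the main theorem, the confidence intervals and the test. Section 3 determines the limits of the original estimator and of any estimator. Section 4 discusses the restrictions that remain. Proofs are collected in the Appendix.

## 2. Debiased rank correlation methodology

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The entrywise sine of $W$ is $\sin[W]$. Throughout, $d\ge3$.

**Definition 2.1 (Transelliptical distributions with bounded spectrum)** The law of $Z=(X^\top,Y^\top)^\top$ belongs to $\mathcal{TE}_d(\kappa)$ if there are increasing functions $h_1,\dots,h_d$ such that, applying them coordinatewise, $h(Z)=RP^{1/2}U$. Here $U$ is uniform on the unit sphere, $R>0$ is independent of $U$, and $P$ is a correlation matrix with eigenvalues in $[1/\kappa,\kappa]$.

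The transelliptical canonical correlations $\lambda_1\ge\lambda_2\ge\cdots$ and directions $a_j,b_j$ of [18] come from the singular value decomposition

$$K=P_{XX}^{-1/2}P_{XY}P_{YY}^{-1/2}=\sum_j\lambda_ju_jv_j^\top,\qquad a_j=P_{XX}^{-1/2}u_j,\qquad b_j=P_{YY}^{-1/2}v_j .$$

Set $\lambda_0=\infty$, and $\lambda_j=0$ for $j>\min(p,q)$. The residual matrix $K_r=\sum_{j>r}\lambda_ju_jv_j^\top$ vanishes exactly when at most $r$ correlations are non-zero.

Let $Z_1,\dots,Z_n$ be iid copies of $Z$, and put

$$H_{ii'}=\operatorname{sign}(Z_i-Z_{i'})\operatorname{sign}(Z_i-Z_{i'})^\top,\qquad T=\mathbb EH_{12},\qquad \xi_i=2\,\mathbb E(H_{ii'}-T\mid Z_i).$$

Then $P=\sin[\pi T/2]$ by [20]. For an index set $J$, Kendall's matrix $\hat T_J$ is the average of $H_{ii'}$ over pairs in $J$, and $\bar\xi_J$ is the average of $\xi_i$ over $J$. We omit $J$ for the full sample.

For a symmetric matrix $W$, let $P(W)=\sin[\pi W/2]$, and let $\lambda_j(W)$, $a_j(W)$, $b_j(W)$ and $K_r(W)$ be computed from $P(W)$. Each parameter of interest is then a value $f(T)$, and the estimator of [18] is $f(\hat T)$ whenever $P(\hat T)$ is positive-definite. The linear term in their expansion and its variance are

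$$L_f=\langle\nabla f(T),\bar\xi\rangle,\qquad \sigma_f^2=n\operatorname{Var}(L_f).$$

As usual, directions are determined up to sign. We compare estimates with the truth after aligning $(u_j,v_j)(W)$ with $(u_j,v_j)$.

**Definition 2.2 (Separated functionals)** For $0<\delta\le1$, the class $\mathcal F(\delta)$ consists of the following functions of $W$. The conditions refer to the population correlations.

- (a) $f=\lambda_j$, where $\lambda_{j-1}-\lambda_j\ge\delta$ and $\lambda_j-\lambda_{j+1}\ge\delta$.
- (b) $f=\delta w^\top a_j$ or $f=\delta w^\top b_j$, where $j$ is as in (a) and $\|w\|\le1$.
- (c) $f=\langle A,K_r\rangle$, where $\|A\|_F\le1$ and either $r=0$ or $\lambda_r\ge\max(\delta,2\lambda_{r+1})$.

The other correlations may be tied, and any number of them may be non-zero. The factor $\delta$ in (b) is a normalization. Our estimators are linear in $f$, so $\delta$ need not be known.

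Below, $c$ and $C$ are positive constants that depend only on $\kappa$ and on the splitting fraction $\beta$ of Theorem 2.1. The dimensions, the distribution, $\delta$ and $f$ may all change with $n$. Limits hold along every such sequence, and hence uniformly.

**Proposition 2.1 (Analytic extension)** *There are $c_0\le1$ and $C_0$, depending only on $\kappa$, such that with $\rho=c_0\delta$ every $f\in\mathcal F(\delta)$ extends holomorphically to the complex symmetric matrices with $\|W-T\|<\rho$, and $\|\nabla f(W)\|_F\le C_0$ there.*

The next auxiliary result identifies cases in which the variance does not degenerate. Let $A^\circ=\Pi_XA\Pi_Y$, where $\Pi_X$ and $\Pi_Y$ project orthogonally onto the null spaces of $K^\top$ and $K$.

**Proposition 2.2 (Size of the variance)** *Every $f\in\mathcal F(\delta)$ has $\sigma_f\le C$. In case (a), $\sigma_f\ge c$. For $f=\delta w^\top a_j$,*

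$$\sigma_f\ge c(\delta/\lambda_1)^2\{w^\top P_{XX}^{-1}w-(w^\top a_j)^2\}^{1/2},$$

*and likewise for $b_j$. In case (c) with $\lambda_{r+1}=0$, $\sigma_f\ge c\|A^\circ\|_F$.*

**Definition 2.3 (Debiased Kendall estimator)** Let $I$ and $J$ be disjoint index sets. Put $\tilde T=\hat T_I$, $M_k=D^kf(\tilde T)/k!$ and $m=\lceil\log n\rceil$. For each $k\le m$, partition $J$ into blocks $J_{k1},\dots,J_{kk}$ whose sizes differ by at most one. Define

$$\hat f(I,J)=f(\tilde T)+\sum_{k=1}^mQ_k,\qquad Q_k=M_k[\hat T_{J_{k1}}-\tilde T,\dots,\hat T_{J_{kk}}-\tilde T].\tag{1}$$

The estimate is set to zero if $f$ is not analytic at the pilot $\tilde T$. When $I$ and $J$ partition the sample, the cross-fitted estimator is $\hat f=\{|J|\hat f(I,J)+|I|\hat f(J,I)\}/n$.

For directions, the signs at the two pilots are aligned with each other. The estimator depends only on ranks. By polarization, $Q_k$ is a combination of $2^k\le2n$ Taylor coefficients of univariate functions $t\mapsto f(\tilde T+tE)$, so the derivative tensors need not be formed.

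**Theorem 2.1 (Asymptotic results for transelliptical CCA in growing dimension)** *Fix $\kappa\ge1$ and $0<\beta<1/2$. There is $c_*>0$, depending only on $\kappa$ and $\beta$, with the following property. Assume that the law of $Z$ is in $\mathcal{TE}_d(\kappa)$, that $f\in\mathcal F(\delta)$, that $|I|\ge\beta n$ and $N=|J|\ge\beta n$, and that*

$$d+\log n\le c_*n\delta^2.\tag{2}$$

*Then there is an event $\mathcal E$, determined by $\tilde T$ and common to all $f$, with $\Pr(\mathcal E)\ge1-2e^{-cn\delta^2}$, and the following hold.*

*(i) On $\mathcal E$,*

$$|\mathbb E\{\hat f(I,J)\mid\tilde T\}-f(T)|\le Cn^{-3/2},\qquad \mathbb E[\{\hat f(I,J)-f(T)\}^2\mid\tilde T]\le C/n .$$

*(ii) If $I$ and $J$ partition the sample, then*

$$\hat f=f(T)+L_f+O_p\Big(\frac{\sqrt d}{n\delta}\Big).\tag{3}$$

*(iii) Suppose that $\sigma_f$ is bounded away from zero, and let $s_f^2=N\operatorname{Var}\{\hat f(I,J)\mid\tilde T\}$. Uniformly on $\mathcal E$, we have $\sigma_f-o(1)\le s_f\le C$ and*

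$$\sup_x\Big|\Pr\big[\sqrt N\{\hat f(I,J)-f(T)\}\le xs_f\ \big|\ \tilde T\big]-\Phi(x)\Big|\to0,$$

*where $\Phi$ is the standard normal distribution function.*

The linear term in (3) is the one that appears in fixed dimension. When $d=o(n\delta^2)$, debiasing therefore has no first order cost, and any fixed number of estimates share the joint normal approximation of their linear terms. When $d$ is comparable to $n\delta^2$, the higher order terms need not be negligible. Part (iii) shows that the limit is still normal, with a variance that may be larger.

In the first regime, $\sigma_f$ can be estimated by the sample standard deviation $\hat\sigma_f$ of the numbers

$$\frac2{N-1}\sum_{i'\in J\setminus\{i\}}\langle\nabla f(\tilde T),H_{ii'}\rangle,\qquad i\in J.\tag{4}$$

In the second we use the grouped $t$ statistic of Ibragimov and Müller [13]. Fix $\nu\ge2$ and take disjoint sets $I,J_0,J_1,\dots,J_\nu$ of a common size that is at least $\beta n$. The set $J_0$ is needed only for the test below. For numbers $y_1,\dots,y_\nu$, write $\bar y$ and $s_y$ for their mean and sample standard deviation.

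**Corollary 2.1.1 (Confidence intervals)** *Assume the conditions of Theorem 2.1 and that $\sigma_f$ is bounded away from zero, which is automatic for $f=\lambda_j$.*

*(i) If $d=o(n\delta^2)$, the cross-fitted estimator satisfies $\sqrt n\{\hat f-f(T)\}/\hat\sigma_f\to_dN(0,1)$.*

*(ii) Throughout the range (2), with $y_l=\hat f(I,J_l)$, the interval $\bar y\pm t_{\nu-1,1-\alpha/2}\,s_y/\sqrt\nu$ covers $f(T)$ with probability tending to $1-\alpha$ and has length $O_p(n^{-1/2})$.*

We turn to zero correlations. In fixed dimension, limit laws and rank tests follow from the general results of Eaton and Tyler [8] and Robin and Smith [23]. To cover the whole range (2), we estimate a direction on one part of the sample and test along it on the rest, as Kim and Ramdas [15] do for means and covariances.

Let $\hat K^{(l)}$ be the estimate (1) of $K_r$, computed entrywise from $(I,J_l)$, and put $y_l=\langle\hat K^{(0)},\hat K^{(l)}\rangle$ for $1\le l\le\nu$. Reject $H_0:\lambda_{r+1}=0$ if

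$$\sqrt\nu\,\bar y/s_y>t_{\nu-1,1-\alpha},\qquad\text{or if } r\ge1\text{ and }\lambda_{r+1}(\tilde T)>\lambda_r(\tilde T)/3.\tag{5}$$

**Theorem 2.2 (Testing for zero canonical correlations)** *Assume that the law of $Z$ is in $\mathcal{TE}_d(\kappa)$, that (2) holds, that $r/\min(p,q)$ is bounded away from one, and that $r=0$ or $\lambda_r\ge\delta$. If $\lambda_{r+1}=0$, the rejection probability of (5) tends to $\alpha$. It tends to one if*

$$\frac n{\sqrt{pq}}\sum_{j>r}\lambda_j^2\to\infty .$$

For $r=0$ we may take $\delta=1$, and the null hypothesis does not require $X$ and $Y$ to be independent. The power condition then matches the lower bound of Ramdas et al. [22]: with $d/n$ bounded, non-trivial worst case power requires $n$ to be at least of order $\sqrt{pq}/\|\Sigma_{XY}\|_F^2$, where $\Sigma_{XY}$ is the cross-covariance matrix.

## 3. Sharpness results

### 3.1. Bias of the transformed Kendall's estimator

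Label the two vectors so that $p\ge q$. Let $P_0$ be the correlation matrix in which $X_1$ and $Y_1$ have correlation $\delta$ and all other pairs are uncorrelated.

**Theorem 3.1 (Remainder of the plug-in estimator)** *Assume that the law of $Z$ is in $\mathcal{TE}_d(\kappa)$ and that (2) holds. For $f$ of type (a) or (b),*

$$f(\hat T)=f(T)+L_f+O_p\Big(\frac d{n\delta}\Big).$$

*If in addition $Z\sim N(0,P_0)$, $\delta\le1/3$ and $d\to\infty$, then with probability tending to one,*

$$\lambda_1(\hat T)-\lambda_1-L_{\lambda_1}\ge\frac{cd}{n\delta}.$$

Thus, for $\kappa\ge2$ and $\delta\le1/3$ and within the range (2), the original estimator keeps its centered normal limit uniformly if and only if $d=o(\delta\sqrt n)$.

### 3.2. A lower bound for all estimators

**Theorem 3.2 (Optimality of the remainder)** *Let $\delta\le1/3$, $d\to\infty$ and $n\delta^2\to\infty$. There is an absolute constant $c>0$ such that every sequence of estimators $\check\lambda$ satisfies*

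$$\liminf_{n\to\infty}\ \sup\ \Pr\Big\{|\check\lambda-\lambda_1-L_{\lambda_1}|\ge c\,\frac{\sqrt{\min(d,n\delta^2)}}{n\delta}\Big\}\ge\frac13 .$$

*The supremum is over the laws $N(0,P)$ in $\mathcal{TE}_d(2)$ with $\lambda_1-\lambda_2\ge\delta$.*

The order of the remainder in (3) is therefore optimal, even when the data are known to be normal with standard margins. In the setting of this theorem, no estimator has the expansion of [18] with a uniformly $o_p(n^{-1/2})$ remainder unless $d=o(n\delta^2)$.

## 4. Discussion

For a bounded spectrum and a fixed gap, transelliptical CCA has three regimes. The transformed Kendall's estimator suffices when $d=o(\sqrt n)$. The debiased estimator retains the same influence function when $d=o(n)$. When $d$ is a small multiple of $n$, no estimator retains that influence function uniformly, but root-$n$ intervals and asymptotically exact rank tests remain available.

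The constant $c_*$ has not been optimized, and our results do not cover the full range $p+q<n$ that random matrix methods reach for normal data of finite rank. The bound on the spectrum excludes strong common factors. Theorem 2.2 of [18] allows a general asymptotically normal scatter estimator, whereas we treat the one based on Kendall's tau. We have not studied finite sample performance.

## Appendix - Proof of theorems

We use the Bernstein and Hanson–Wright inequalities, Gaussian concentration and net arguments as presented in [26]. The $L^s$ norm is written $\|\cdot\|_{L^s}$. The Hilbert–Schmidt norm $\|B\|_{HS}$ of a linear or multilinear map on symmetric matrices is the Euclidean norm of its coefficients in a Frobenius orthonormal basis $(E_\alpha)$ of the real symmetric matrices.

The Gaussian splitting in the first lemma, and the sub-Gaussian bound for signs that it gives, are due to Barber and Kolar [3]. Related variance bounds for normal data appear in [19].

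**Lemma A.1 (Moments of Kendall's matrix)** *Let $A$ be real symmetric and $|J|=N\ge2$. Then $\|T\|\le C$, and the following hold.*

*(i) The $L^4$ norms of $\langle A,H_{12}-T\rangle$ and $\langle A,\xi_1\rangle$ are at most $C\|A\|_F$. The second moments of $\langle A,\hat T_J-T\rangle$ and $\langle A,\bar\xi_J\rangle$ are at most $C\|A\|_F^2/N$, and that of their difference is at most $C\|A\|_F^2/N^2$.*

*(ii) For $t\ge0$, each of $\|\hat T_J-T\|$ and $\|\bar\xi_J\|$ is at most $C\{\sqrt{(d+t)/N}+(d+t)/N\}$ with probability at least $1-2e^{-t}$.*

**Proof** The vector $R_1U_1-R_2U_2$ is spherically symmetric and almost surely non-zero. Hence $\operatorname{sign}(Z_1-Z_2)$ has the law of $s=\operatorname{sign}(g'+\kappa^{-1/2}g'')$, where $g'\sim N(0,P-\kappa^{-1}I_d)$ and $g''\sim N(0,I_d)$ are independent.

Write $s=\mu+e$ with $\mu_k=\mathbb E(s_k\mid g')=2\Phi(\sqrt\kappa g_k')-1$. The vector $\mu$ is a centered $\kappa$-Lipschitz function of a standard normal vector. Given $g'$, the entries of $e$ are independent, centered and bounded by 2. Gaussian concentration and Hoeffding's lemma give $\mathbb E\exp(v^\top s)\le\exp(C\|v\|^2)$. In particular $\|T\|\le C$.

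For (i), we may assume that $A$ has zero diagonal, since $s_k^2=1$. Given $g'$, the variable

$$s^\top As-\mu^\top A\mu=2\mu^\top Ae+e^\top Ae$$

is centered and has $L^4$ norm at most $C(\|A\mu\|+\|A\|_F)$, by the Hoeffding and Hanson–Wright inequalities. Since $\|v^\top\mu\|_{L^4}\le C\|v\|$, Minkowski's inequality gives $\mathbb E\|A\mu\|^4\le C\|A\|_F^4$. The Gaussian Poincaré inequality in the form $\mathbb E(F-\mathbb EF)^4\le C\,\mathbb E\|\nabla F\|^4$ then bounds the centered $L^4$ norm of $\mu^\top A\mu$ by $C\|A\|_F$. This proves the claim for $H_{12}$. Jensen's inequality gives it for $\xi_1$, and the Hoeffding decomposition gives the second moment bounds.

For (ii), let $\|v\|=1$. The variables $v^\top(H_{12}-T)v$ and, by Jensen's inequality, $v^\top\xi_1v$ are centered and sub-exponential with constant $C$. A U-statistic of order two is an average of means of $\lfloor N/2\rfloor$ independent terms, so its moment generating function is bounded by that of one such mean [11]. Bernstein's inequality and a $1/4$-net of the sphere with at most $9^d$ points finish the proof. ∎

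**Proof of Proposition 2.1** Call a holomorphic matrix-valued map $\Theta$ regular if, on a complex ball $\|W-T\|<c$,

$$\|\Theta(W)\|\le C,\qquad\|D\Theta(W)[E]\|_F\le C\|E\|_F.$$

The Schwarz lemma then gives $\|\Theta(W)-\Theta(T)\|\le C\|W-T\|$. Products and sub-blocks of regular maps are regular.

The entrywise product satisfies $\|A\circ B\|\le\|A\|\|B\|$, so $\|P(W)\|\le\sinh(\pi\|W\|/2)$. Also $DP(W)[E]=(\pi/2)\cos[\pi W/2]\circ E$, and the entries of $W$ are bounded. Hence $P(W)$ is regular.

Fix a contour around $[1/\kappa,\kappa]$ in the right half-plane. On a smaller ball, the resolvents of $P_{XX}(W)$ and $P_{YY}(W)$ are bounded on this contour, and $P(W)$ is positive-definite for real $W$. Cauchy's formula for $z^{-1/2}$ and the identity

$$D(z-\Theta)^{-1}=(z-\Theta)^{-1}(D\Theta)(z-\Theta)^{-1}$$

show that the inverse square roots are regular. So are $K(W)$ and

$$\mathcal K(W)=\begin{pmatrix}0&K(W)\\K(W)^\top&0\end{pmatrix}.$$

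Choose $c_0$ so that the ball of radius $2\rho$ lies in this domain and

$$\|\mathcal K(W)-\mathcal K(T)\|\le\delta/20\qquad\text{for }\|W-T\|<2\rho.\tag{6}$$

The real symmetric matrix $\mathcal K(T)$ has eigenvalues $\pm\lambda_i$ and possibly zero. In cases (a) and (b), the circle $|z-\lambda_j|=\delta/2$ is at distance at least $\delta/2$ from them. By (6) and the resolvent identity, the Riesz projection $\Pi(W)$ for this circle is holomorphic, has rank one, and satisfies $\|\Pi(W)-\Pi(T)\|\le1/9$. With $x=(u_j^\top,v_j^\top)^\top/\sqrt2$, the required extensions are

$$\lambda_j(W)=\operatorname{tr}\{\mathcal K(W)\Pi(W)\},\qquad\begin{pmatrix}a_j(W)\\b_j(W)\end{pmatrix}=\begin{pmatrix}P_{XX}(W)&0\\0&P_{YY}(W)\end{pmatrix}^{-1/2}\frac{\sqrt2\,\Pi(W)x}{\{x^\top\Pi(W)x\}^{1/2}} .$$

The first lies inside the circle and the second is bounded. In both cases, therefore,

$$|f(W)-f(T)|\le C\delta\qquad\text{for }\|W-T\|<2\rho.\tag{7}$$

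Cauchy's estimate gives $|Df(W)[E]|\le C\|E\|\le C\|E\|_F$ on the ball of radius $\rho$.

Case (c) with $r=0$ follows from the regularity of $K$. For $r\ge1$, $K_r(W)$ is the upper right block of

$$\frac1{2\pi i}\oint_{|z|=3\lambda_r/4}z\{z-\mathcal K(W)\}^{-1}dz .$$

By (6), the resolvent has norm at most $5/\lambda_r$ on this circle. Differentiation gives $\|DK_r(W)[E]\|_F\le C(3\lambda_r/4)^2(5/\lambda_r)^2\|E\|_F\le C\|E\|_F$. ∎

By the Schwarz lemma, Proposition 2.1 also gives

$$\|\nabla f(W)-\nabla f(T)\|_F\le2C_0\|W-T\|/\rho\qquad\text{for }\|W-T\|<\rho.\tag{8}$$

**Proof of Proposition 2.2** The upper bound follows from Lemma A.1 and Proposition 2.1. Put $\Lambda=\nabla f(T)$. Its diagonal is zero, because $f$ is a function of $P(W)$ and $\cos(\pi/2)=0$. We first show that $\sigma_f\ge c\|\Lambda\|_F$.

Let $V$ be the direction of $R_1U_1-R_2U_2$, let $t=U_1^\top U_2$, and let $\gamma=2R_1R_2/(R_1^2+R_2^2)\le1$. Direct calculation gives

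$$(U_1^\top V)^2+(U_2^\top V)^2=2-\frac{1-t^2}{1-\gamma t}.$$

The variable $t$ is symmetric and independent of $\gamma$. Averaging over its sign turns the fraction into $(1-t^2)/(1-\gamma^2t^2)\le1$. Hence $\mathbb E(U_1^\top V)^2\ge1/2$. By rotation invariance, every symmetric $B$ with trace zero satisfies

$$\mathbb E(U_1^\top BU_1\mid V)=\theta\,V^\top BV,\qquad\theta=\frac{d\,\mathbb E(U_1^\top V)^2-1}{d-1}\ge\frac14.$$

Take $B$ to be the traceless part of $P^{-1/2}\Lambda P^{-1/2}$. The matrix $H_{12}$ is a function of $V$, which is distributed as the direction of $g\sim N(0,I_d)$. The score of $N(0,I_d+xB)$ at $x=0$ is $g^\top Bg/2$. Under this family, the $(k,l)$ correlation of $P^{1/2}g$ has derivative $\Lambda_{kl}$ at $x=0$. Differentiating the arcsine formula for products of normal signs therefore gives

$$\mathbb E\{\langle\Lambda,\xi_1\rangle U_1^\top BU_1\}=2\theta\,\mathbb E\{\langle\Lambda,H_{12}\rangle V^\top BV\}=\frac{8\theta}{\pi d}\sum_{k\ne l}\frac{\Lambda_{kl}^2}{(1-P_{kl}^2)^{1/2}}\ge\frac{2\|\Lambda\|_F^2}{\pi d}.$$

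Moreover, $\mathbb E(U_1^\top BU_1)^2=2\|B\|_F^2/\{d(d+2)\}\le2\kappa^2\|\Lambda\|_F^2/d^2$. The Cauchy–Schwarz inequality yields $\sigma_f\ge c\|\Lambda\|_F$.

For $k\ne l$ we have $\cos(\pi T_{kl}/2)=(1-P_{kl}^2)^{1/2}\ge\kappa^{-1/2}$. Any first order perturbation $F$ of $K$, with $P_{XX}$ and $P_{YY}$ fixed, is therefore produced by a perturbation of $W$ with Frobenius norm at most $C\|F\|_F$. If $\partial_Ff$ is the corresponding derivative, then $\sigma_f\ge c|\partial_Ff|/\|F\|_F$.

In case (a), take $F=u_jv_j^\top$, for which $\partial_Ff=1$. In case (c), take $F=A^\circ$. The residual matrix of $K+xA^\circ$ is $xA^\circ$ for small $x$, so $\partial_Ff=\|A^\circ\|_F^2$.

In case (b), let $\tilde w$ be the part of $P_{XX}^{-1/2}w$ orthogonal to $u_j$, and take $F=\lambda_j^{-1}(\lambda_j^2I_p-KK^\top)\tilde wv_j^\top$. First order perturbation of $KK^\top$ gives $\partial_Fu_j=\tilde w$. Thus $\partial_Ff=\delta\|\tilde w\|^2$, while $\|F\|_F\le\lambda_1^2\|\tilde w\|/\delta$. Finally, $\|\tilde w\|^2=w^\top P_{XX}^{-1}w-(w^\top a_j)^2$. ∎

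The next lemma is the main estimate. It uses the orthogonality of monomials under the complex Gaussian measure, as in Bargmann [4]. The factor $l!$ on the left is what allows the order of the expansion to grow without a logarithmic loss. Superscripts inside brackets denote repeated arguments.

**Lemma A.2 (Hilbert–Schmidt norms of Taylor terms)** *Let $\tilde T$ be real symmetric, $\Delta=T-\tilde T$ and $\|\Delta\|\le\rho/2$. For $1\le l\le k$, the $l$-linear form $B_{kl}=M_k[\Delta^{k-l},\cdot,\dots,\cdot]$ satisfies*

$$l!\binom kl^2\|B_{kl}\|_{HS}^2\le C^k\rho^{-2(k-1)}\|\Delta\|^{2(k-l)}(d+l)^{l-1}.$$

**Proof** We identify linear forms with matrices. The homogeneous term of degree $k-1$ in the expansion of $\nabla f(\tilde T+E)$ is $g_k(E)=kM_k[E^{k-1},\cdot]$. By Proposition 2.1 and Cauchy's estimate, every complex symmetric $E$ satisfies

$$\|g_k(E)\|_F\le C_0(2\|E\|/\rho)^{k-1}.\tag{9}$$

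The coefficient of $t^{l-1}$ in $g_k(\Delta+tG)$ is $l\binom klB_{kl}[G^{l-1},\cdot]$. Cauchy's estimate on the circle $|t|=\|\Delta\|/\|G\|$ gives

$$l\binom kl\|B_{kl}[G^{l-1},\cdot]\|_F\le C_0(4/\rho)^{k-1}\|\Delta\|^{k-l}\|G\|^{l-1}.\tag{10}$$

If $\Delta=0$, this follows directly from (9).

Take $G=\sum_\alpha\zeta_\alpha E_\alpha$ with iid standard complex normal $\zeta_\alpha$. In the complex Wick formula, each $\zeta$ can be paired only with a conjugate. Since $B_{kl}$ is symmetric, all $(l-1)!$ pairings contribute equally, and

$$\mathbb E\|B_{kl}[G^{l-1},\cdot]\|_F^2=(l-1)!\,\|B_{kl}\|_{HS}^2 .$$

We have $\mathbb E\|G\|\le C\sqrt d$, so Gaussian concentration gives $\mathbb E\|G\|^{2(l-1)}\le\{C(d+l)\}^{l-1}$. Square (10) and take expectations. ∎

**Proof of Theorem 2.1** Condition on a pilot with $\|\Delta\|\le\rho/2$. For small $c_*$, each block $J_{ki}$ has at least $N/(2k)\ge2$ elements.

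*Step 1: variance of each term.* Suppose that $\varepsilon_1,\dots,\varepsilon_l$ are independent and centered, with $\mathbb E\langle A,\varepsilon_i\rangle^2\le\tau_i\|A\|_F^2$ for all $A$. Integrating one argument at a time shows that

$$\mathbb EB[\varepsilon_1,\dots,\varepsilon_l]^2\le\tau_1\cdots\tau_l\|B\|_{HS}^2.\tag{11}$$

For $\varepsilon_i=\hat T_{J_{ki}}-T$, Lemma A.1 allows $\tau_i=Ck/N$. By multilinearity,

$$Q_k=M_k[\Delta^k]+\sum_{\emptyset\ne\mathcal S\subset\{1,\dots,k\}}B_{k,|\mathcal S|}[\varepsilon_i:i\in\mathcal S],\tag{12}$$

and the terms of the sum are centered and uncorrelated. Apply (11), Lemma A.2 and the inequality $k^l/\{l!\binom kl\}\le l^l/l!\le e^l$. This gives

$$\operatorname{Var}(Q_k)\le\frac{C^k}{N\rho^{2(k-1)}}\sum_{l=1}^k\|\Delta\|^{2(k-l)}\Big(\frac{d+k}N\Big)^{l-1}\le\frac CN\eta_k^{k-1},\qquad\eta_k=\frac{C_1}{\rho^2}\Big(\|\Delta\|^2+\frac{d+k}N\Big),\tag{13}$$

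where $C_1\ge1$ depends only on $\kappa$.

Choose $c_1\le e^{-2}/2$ with $C_1c_1^2\le1/8$, and let $\mathcal E=\{\|\Delta\|\le c_1\rho\}$. If $c_*$ is small enough, then $\eta_k\le1/4$ on $\mathcal E$ for all $k\le m$. Lemma A.1(ii) gives the stated probability for $\mathcal E$, which tends to one by (2). It also gives the unconditional bound $\mathbb E\|\Delta\|^2\le Cd/n$.

*Step 2: parts (i) and (ii).* Work on $\mathcal E$. We have $f(T)=f(\tilde T)+\sum_{k\ge1}M_k[\Delta^k]$ and $\mathbb EQ_k=M_k[\Delta^k]$. By (9), the conditional bias is at most

$$C_0\|\Delta\|_F\sum_{k>m}e^{-2(k-1)}\le C\sqrt d\,n^{-2}\le Cn^{-3/2}.$$

Summing the standard deviations in (13) completes (i).

Since $\eta_k\le\min(k\eta_1,1/4)$,

$$\sum_{k=2}^m\operatorname{Var}(Q_k)^{1/2}\le CN^{-1/2}\sum_{k\ge2}(k\eta_1)^{1/2}2^{-(k-2)}\le C(\eta_1/N)^{1/2}.$$

Further, $Q_1-\mathbb EQ_1=\langle\nabla f(\tilde T),\hat T_J-T\rangle$. By (8) and Lemma A.1(i), its $L^2$ distance from $\langle\nabla f(T),\bar\xi_J\rangle$ is at most $C\{\|\Delta\|/(\rho\sqrt N)+1/N\}\le C(\eta_1/N)^{1/2}$. Averaging over the pilot gives

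$$\mathbb E\big[\{\hat f(I,J)-f(T)-\langle\nabla f(T),\bar\xi_J\rangle\}^2\,1_{\mathcal E}\big]\le\frac{Cd}{n^2\delta^2}.$$

The same bound holds with $I$ and $J$ exchanged. The weighted average of the two expansions is (3).

*Step 3: reduction to a polynomial of fixed degree.* For (iii), fix any sequence of pilots in $\mathcal E$ and relabel $J$ as $\{1,\dots,N\}$. By (i), it suffices to study $S=\sqrt N\sum_{k\le m}(Q_k-\mathbb EQ_k)$.

Fix $k_0$, and let $C'$ denote constants that may also depend on $k_0$. Define $Q_k'$ by replacing each $\varepsilon_i$ in (12) with $\bar\xi_{J_{ki}}$, and set $S'=\sqrt N\sum_{k\le k_0}(Q_k'-\mathbb EQ_k')$. Make these replacements one argument at a time. By Lemma A.1(i), each difference has one argument for which $\tau_i\le C'/N^2$ in (11). Lemma A.2 then gives $\|Q_k-Q_k'\|_{L^2}\le C'/N$. Together with (13), this yields

$$\|S-S'\|_{L^2}\le C2^{-k_0}+C'N^{-1/2}.\tag{14}$$

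The variable $S'$ is affine in each $\xi_i$, because for each $k$ the index $i$ belongs to exactly one block. Write $\partial_i$ for the derivative with respect to $\xi_i$. For a linear map $\Psi$ on real symmetric matrices, put $\|\Psi\|_*=\sup_{\|E\|\le1}\|\Psi E\|_F$.

Polarization of (9) gives $\|M_k[E_1,\dots,E_{k-1},\cdot]\|_F\le C'\prod_i(\|E_i\|/\rho)$ for $k\le k_0$. By Lemma A.1(ii) and (2), the variables $\|\Delta+\bar\xi_{J_{ki}}\|/\rho$ have bounded moments of every fixed order. Consequently, for $l\ne i$,

$$(\mathbb E\|\partial_iS'\|_F^4)^{1/4}\le C'N^{-1/2},\qquad(\mathbb E\|\partial_l\partial_iS'\|_*^4)^{1/4}\le C'N^{-3/2}\rho^{-1}.\tag{15}$$

*Step 4: normality.* As in the second order Poincaré inequalities of Chatterjee [7], normality follows from the smallness of the second derivative. We give a martingale argument. Write

$$S'=\sum_i\langle V_i,\xi_i\rangle,\qquad V_i=\mathbb E(\partial_iS'\mid\xi_1,\dots,\xi_{i-1}).$$

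By Lemma A.1(i) and (15), the fourth moments of these martingale differences sum to at most $C'/N$. Their conditional variances are $\omega_i=\langle V_i,\Gamma V_i\rangle$, where the covariance operator $\Gamma$ of $\xi_1$ has norm at most $C$.

For $l<i$, write $V_i=V_{il}+\Psi_{il}\xi_l$, where $V_{il}$ and $\Psi_{il}$ do not depend on $\xi_l$. They are conditional expectations of $\partial_iS'$ and $\partial_l\partial_iS'$, so they satisfy the bounds (15).

The norm of a map $\Psi$ with respect to the Frobenius norm is at most $\|\Psi\|_*$. With $G$ as in Lemma A.2,

$$\|\Psi\|_{HS}^2=2\,\mathbb E\|\Psi\operatorname{Re}G\|_F^2\le Cd\|\Psi\|_*^2.$$

For fixed $\Psi$, Lemma A.1(i) and Minkowski's inequality give $\mathbb E\|\Psi\xi_l\|_F^4\le C\|\Psi\|_{HS}^4$. The Efron–Stein inequality now yields

$$\begin{aligned}\operatorname{Var}(\omega_i)&\le\sum_{l<i}\mathbb E\big\{2\langle\Gamma V_{il},\Psi_{il}\xi_l\rangle+\langle\Psi_{il}\xi_l,\Gamma\Psi_{il}\xi_l\rangle\big\}^2\\&\le C'N\big(N^{-4}\rho^{-2}+d^2N^{-6}\rho^{-4}\big)\le C'N^{-3}\rho^{-2},\end{aligned}$$

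where we used $d\le N\rho^2$ and $\rho\le1$. Hence $\sum_i\omega_i$, whose mean is $\operatorname{Var}(S')$, has standard deviation at most $C'(N\rho^2)^{-1/2}$. This tends to zero by (2).

A martingale array that satisfies Lyapunov's condition, and whose summed conditional variances converge in probability to a constant, has the corresponding normal limit [9, Corollary 3.1]. Applying this along subsequences shows that the bounded Lipschitz distance between the law of $S'$ and $N\{0,\operatorname{Var}(S')\}$ tends to zero. Letting $k_0\to\infty$ in (14) gives the same conclusion for $S$ and $N(0,s_f^2)$.

It remains to bound $s_f$ from below. The blocks have sizes $N/k+O(1)$, so, in Frobenius norm and uniformly in $i$,

$$\sqrt N\,\mathbb EV_i=\sum_{k\le k_0}g_k(\Delta)+o(1).$$

By (9), this sum is within $C2^{-k_0}$ of $\nabla f(T)$. Also $\operatorname{Var}(S')\ge\sum_i\langle\mathbb EV_i,\Gamma\,\mathbb EV_i\rangle$. With (14), we obtain $s_f\ge\sigma_f-C2^{-k_0}-o(1)$ for every $k_0$, and so $s_f\ge\sigma_f-o(1)$. Part (i) gives $s_f\le C$. Thus $S/s_f\to_dN(0,1)$. Since the sequence of pilots was arbitrary, (iii) follows. ∎

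**Proof of Corollary 2.1.1** For (i), Lemma A.1(i) and Lyapunov's theorem give $\sqrt nL_f/\sigma_f\to_dN(0,1)$, and the remainder in (3) is $o_p(n^{-1/2})$. Subtract the common value $2\langle\nabla f(\tilde T),T\rangle$ from the numbers (4). By (8) and Lemma A.1(i), on $\mathcal E$ the results differ from $\langle\nabla f(T),\xi_i\rangle$ by errors with conditional second moment at most $C(\|\Delta\|^2/\rho^2+1/N)=o_p(1)$. The sample standard deviation is a seminorm, and the variables $\langle\nabla f(T),\xi_i\rangle$ have bounded fourth moments. Hence $\hat\sigma_f-\sigma_f\to_p0$.

For (ii), the $y_l$ are iid given the pilot. By Theorem 2.1(iii), the variables $\sqrt N\{y_l-f(T)\}/s_f$ converge jointly to independent standard normals. The common factor $s_f$ cancels from the $t$ statistic, which therefore has a $t_{\nu-1}$ limit. The length bound follows from Theorem 2.1(i). ∎

**Proof of Theorem 2.2** On $\mathcal E$, (6) and Weyl's inequality give $|\lambda_j(\tilde T)-\lambda_j|\le\delta/20$ for all $j$. For $r\ge1$, the second rule in (5) therefore rejects if $\lambda_{r+1}>\lambda_r/2$ and does not reject if $\lambda_{r+1}=0$. It remains to study the first rule when $r=0$ or $\lambda_{r+1}\le\lambda_r/2$. In these cases $f_A=\langle A,K_r\rangle$ belongs to $\mathcal F(\delta)$ whenever $\|A\|_F\le1$.

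Summing Theorem 2.1(i) over the entries gives

$$\|\hat K^{(0)}-K_r\|_F^2=O_p(pq/n).\tag{16}$$

Let $A=\hat K^{(0)}/\|\hat K^{(0)}\|_F$. The bounds below show that the denominator is positive with probability tending to one. By linearity, the $t$ statistic in (5) is that of $\hat f_A(I,J_1),\dots,\hat f_A(I,J_\nu)$. The matrix $A$ is fixed once we condition on the data in $I\cup J_0$.

Suppose that $\lambda_{r+1}=0$. Take orthonormal bases $(u_i)_{i>r}$ and $(v_l)_{l>r}$ of the null spaces of $K^\top$ and $K$. Proposition 2.2 and Theorem 2.1(iii) give, uniformly in $i,l>r$,

$$\Pr\{\sqrt n\,|u_i^\top\hat K^{(0)}v_l|\le x\}\le Cx+o(1).$$

By Markov's inequality, with probability at least $1-2Cx-o(1)$, at least half of these $(p-r)(q-r)$ coordinates exceed $x/\sqrt n$ in absolute value. The ratio $(p-r)(q-r)/(pq)$ is bounded away from zero, so (16) implies $1/\|A^\circ\|_F=O_p(1)$.

By Proposition 2.2, $\sigma_{f_A}$ is therefore bounded away from zero outside an event of arbitrarily small probability. The proof of Corollary 2.1.1(ii), applied conditionally on the data in $I\cup J_0$, gives a $t_{\nu-1}$ limit. The level thus tends to $\alpha$.

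For the power, let $\phi=\|K_r\|_F^2$, so that $n\phi/\sqrt{pq}\to\infty$. Theorem 2.1(i), applied in the direction $K_r/\sqrt\phi$, gives

$$\langle\hat K^{(0)},K_r\rangle=\phi+O_p(\sqrt{\phi/n})=\phi\{1+o_p(1)\}.$$

By (16),

$$\sqrt n\,\langle A,K_r\rangle\ge\frac{\sqrt n\,\phi\{1+o_p(1)\}}{\sqrt\phi+O_p(\sqrt{pq/n})}\to_p\infty.$$

Each $\hat f_A(I,J_l)$ equals $\langle A,K_r\rangle+O_p(n^{-1/2})$, so the $t$ statistic tends to infinity in probability. ∎

**Proof of Theorem 3.1** By Lemma A.1, $\|\hat T-T\|\le\rho$ with probability tending to one, and $\|\hat T-T\|^2=O_p(d/n)$. On this event, (7) and Cauchy's estimate bound the remainder of the first order Taylor expansion by $C\|\hat T-T\|^2/\delta$. Lemma A.1(i) gives $\langle\nabla f(T),\hat T-T\rangle=L_f+O_p(1/n)$. This proves the upper bound.

Now let $Z\sim N(0,P_0)$ and $\hat P=P(\hat T)$. Put $z=\hat P_{1,p+1}$, $x=\hat P_{2:p,1}$ and $y=\hat P_{2:p,p+1}$. With probability tending to one, $\hat P$ is positive-definite and $\|\hat P\|\le C$. The first canonical correlation is at least the multiple correlation of $Y_1$ on $X$. Therefore

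$$\lambda_1(\hat T)^2\ge z^2+(y-zx)^\top(\hat P_{2:p,2:p}-xx^\top)^{-1}(y-zx)\ge z^2+c\|y-zx\|^2.\tag{17}$$

Conditioning on the observations of $X_1$ shows that the entries of $x$ are iid with the law of $\sin(\pi\hat\tau/2)$, where $\hat\tau$ is Kendall's statistic under independence. The same holds for $y$. This law has second moment

$$m_2\ge\mathbb E\hat\tau^2=\frac{2(2n+5)}{9n(n-1)}\ge\frac4{9n},$$

and fourth moment at most $C/n^2$ by Hoeffding's inequality [11]. Since $p\to\infty$, Chebyshev's inequality shows that $\|x\|^2$ and $\|y\|^2$ both equal $(p-1)m_2\{1+o_p(1)\}$.

The derivative of $\lambda_1$ under a perturbation $E$ of $P$ is

$$a_1^\top E_{XY}b_1-\frac{\lambda_1}2\big(a_1^\top E_{XX}a_1+b_1^\top E_{YY}b_1\big).$$

At $P_0$, both $a_1$ and $b_1$ are first coordinate vectors, and perturbations of $W$ leave the diagonal of $P(W)$ unchanged to first order. Hence $\nabla\lambda_1(T)$ equals the gradient of $W\mapsto\sin(\pi W_{1,p+1}/2)$. It follows that

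$$z=\delta+L_{\lambda_1}+O_p(1/n)=\delta\{1+o_p(1)\}.$$

With probability tending to one, we thus have $0<z\le3\delta/2\le1/2$ and $\|y-zx\|^2\ge cd/n$. Since $d/n\le\delta^2$, (17) gives $\lambda_1(\hat T)-z\ge cd/(n\delta)$. The $O_p(1/n)$ term is negligible in comparison. ∎

**Proof of Theorem 3.2** We use Ingster's second moment method [14]. Let $k=\min(p-1,\lfloor n\delta^2\rfloor)$ and $\epsilon^2=\gamma\sqrt k/n$, with $\gamma>0$ to be chosen. Then $k\to\infty$, $\epsilon/\delta\to0$ and $n\epsilon^2\to\infty$.

For $u\in\{\pm k^{-1/2}\}^k$, form $P_u$ from $P_0$ by giving $Y_1$ the correlations $\epsilon u$ with $X_2,\dots,X_{k+1}$. Under $P_u$ we have $\lambda_2=0$ and $\lambda_1=\delta+g$, where for large $n$

$$g=\sqrt{\delta^2+\epsilon^2}-\delta\ge\frac{\epsilon^2}{3\delta}=\frac{\gamma\sqrt k}{3n\delta}.$$

The eigenvalues of $P_u$ are $1$ and $1\pm\lambda_1$, so all these laws lie in the stated class.

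Replace $Y_1$ by $(Y_1-\delta X_1)/\sqrt{1-\delta^2}$. This turns $P_0$ into $I_d$ and $P_u$ into $I_d+B_u$, where $B_u$ has the off-diagonal block $\epsilon u/\sqrt{1-\delta^2}$. Under $N(0,I_d)$, the product of the likelihood ratios of $N(0,I_d+B_u)$ and $N(0,I_d+B_{u'})$ has expectation $\det(I_d-B_uB_{u'})^{-1/2}$. Let $\chi^2$ be the chi-square divergence of the uniform mixture of the $n$-sample laws from the $n$-sample law under $P_0$. With $u,u'$ independent and uniform,

$$1+\chi^2=\mathbb E\Big(1-\frac{\epsilon^2u^\top u'}{1-\delta^2}\Big)^{-n}\le\mathbb E\exp\big(4\gamma\sqrt k\,|u^\top u'|\big).$$

The variable $\sqrt k\,u^\top u'$ is sub-Gaussian with an absolute constant. A small absolute $\gamma$ therefore makes $\chi^2\le1/4$, and the total variation distance is then at most $1/4$.

Let $T_u$ and $L_u$ denote Kendall's matrix and the linear term $L_{\lambda_1}$ under $P_u$, and define $T_0$ and $L_0$ in the same way. We regard $L_0$ as a fixed function of the data. By the preceding proof, it involves only the $(1,p+1)$ entry of $\xi_i$. That entry is the same function of $Z_i$ under all the laws, because the law of $(X_1,Y_1)$ does not change. Hence, under $P_u$,

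$$L_u-L_0=\langle\nabla\lambda_1(T_u)-\nabla\lambda_1(T_0),\bar\xi\rangle.$$

Since $\|T_u-T_0\|\le\epsilon=o(\delta)$, (8) and Lemma A.1(i) bound the $L^2$ norm of this difference by $C\epsilon/(\delta\sqrt n)=o(g)$, uniformly in $u$.

Consider the test that rejects $P_0$ when $\check\lambda-L_0>\delta+g/2$. Let $\pi_n$ be the supremum over the class of $\Pr(|\check\lambda-\lambda_1-L_{\lambda_1}|\ge g/4)$. The error probabilities of the test are at most $\pi_n$ under $P_0$ and at most $\pi_n+o(1)$ under the mixture. Their sum is at least $3/4$, so $\liminf\pi_n\ge3/8$. Since $k$ is of order $\min(d,n\delta^2)$, the theorem follows. ∎
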